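\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\title{The Number of Rows Needed to Approximate GUB Covers\\ in Wireless Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Power-Indexed formulation for wireless network design replaces each coverage condition by its
GUB cover inequalities. With $k$ interferers and $n$ power levels, one condition can produce on the
order of $n^k$ rows. We ask how many rows are needed to imply all these inequalities up to an
additive error $\eps$. Without auxiliary variables, and for $\eps<1/2$, one row per minimal cover is
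necessary. With auxiliary variables, and for $\eps\le 1/8$, the worst-case answer is
$\min\{kn,\,k^3/\eps^2\}$ up to polylogarithmic factors in $kn$. The lower bound allows arbitrary
coefficients and any number of variables. The matching formulation has coefficients $0,\pm1$ and
approximates the whole convex hull, but its number of variables is exponential in $k$. For fixed $k$
and integer data with $b$ bits, we also approximate the convex hull with a number of rows and
auxiliary variables that is polynomial in $b$ and $1/\eps$ and does not otherwise depend on $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The planner of a wireless network assigns a power to every transmitter, with the aim of covering as
many receivers as possible. Consider one receiver, a transmitter $0$ that may serve it, and
interfering transmitters $1,\dots,k$. If transmitter $i$ emits power $p_i$, service requires the
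\emph{signal-to-interference ratio (SIR) inequality}
\begin{equation}\label{eq:sir}
\sum_{i=1}^k a_i p_i-a_0p_0\le\delta ,
\end{equation}
where the coefficients $a_i>0$ account for fading and $\delta<0$ accounts for noise. The traditional
model attaches a binary service variable to \eqref{eq:sir} through a big-$M$ term. This takes a
single row, but the row is weak and badly scaled.

D'Andreagiovanni, Mannino and Sassano (2013) restrict the powers to $n$ levels and introduce a binary
variable for each transmitter and level. Inequality \eqref{eq:sir} becomes a knapsack with
generalized upper bound (GUB) constraints, which they replace by the GUB cover inequalities (GCIs) of
Wolsey (1990). The resulting \emph{Power-Indexed formulation} has 0-1 coefficients. For one
interferer, the GCIs describe the convex hull of the coverage condition. The price is the number of
rows. On their instance S4, the big-$M$ model has 1,170 SIR rows, while the single-interferer GCIs
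alone number 5,743 with two levels and 57,753 with 22 levels. Their algorithm therefore spends most
of its time on small power sets.

Later work on these models addresses numerical accuracy (D'Andreagiovanni and Gleixner 2016) and
further cutting planes (Avella et al.\ 2022). On the theoretical side, approximate extended
formulations were studied by Van Vyve and Wolsey (2006). For an ordinary knapsack with $N$ items,
Bazzi et al.\ (2017) and Fiorini et al.\ (2021) give linear programs of size $N^{O(\log N)}$ that
imply all cover inequalities. The exact convex hull can require superpolynomial size (Pokutta and
Van Vyve 2013), and indeed size $2^{\Omega(N)}$ (Pelleriti and Pokutta 2026). These results do not
determine the number of rows. The constructions are larger than the number of binary variables. The
lower bounds count sign constraints on auxiliary variables, and so do not exclude programs with few
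rows and many columns.

In this paper we determine, up to polylogarithmic factors, how many rows are needed to retain the
strength of the GCIs of one SIR inequality within an additive error $\eps$.
\begin{enumerate}
\item Without auxiliary variables and for $\eps<1/2$, the GCIs of the minimal covers have the least
possible number of rows, on every instance (Proposition~\ref{pro:original}).
\item With auxiliary variables and for $\eps\le1/8$, an instance with equally spaced powers needs
\[
\Omega\big(\min\{kn,\;k^3/\eps^2\}\,/\log^2(kn)\big)
\]
rows (Theorem~\ref{th:lower}). This is our main result. On every instance,
$O(\min\{kn,\,k^3\eps^{-2}\log^3 n\})$ rows suffice, with at most $2n^{k+1}$ auxiliary variables
(Theorem~\ref{th:rows}).
\item For fixed $k$ and $b$-bit integer data, both the rows and the auxiliary variables can be made
polynomial in $b$ and $1/\eps$ (Theorem~\ref{th:network}). If $k=1$, or if $k$ is fixed and the
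powers are equally spaced, they can be made polynomial in $\log n$ and $1/\eps$ for arbitrary real
fading coefficients (Corollary~\ref{cor:polylog}).
\end{enumerate}

We borrow several tools. The entrywise approximate rank of the $n\times n$ triangular matrix of ones
is known to lie between $\Omega(\log^2n)$ and $O(\log^3n)$ for constant error (Alon et al.\ 2013,
Kashin et al.\ 2018). Proposition~\ref{pro:log} and Theorem~\ref{th:rows} transfer these bounds to
formulations. Random aggregation of the equations of a linear program was studied by Vu et al.\
(2018). A dependence on $\eps^{-2}$ is familiar from deterministic sketching (Nelson et al.\ 2014).
Theorem~\ref{th:network} combines dyadic sketches (Cormode and Muthukrishnan 2005), hashing modulo
primes (Ganguly and Majumder 2007) and the bounded carries of a binary sum (Beimel and Weinreb 2006).
The proof of Theorem~\ref{th:lower} uses the log-determinant potential of sequential least squares
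(see Abbasi-Yadkori et al.\ 2011). Its new part is the cubic dependence on $k$, which requires
showing that different interferers cannot effectively share rows.

Section~\ref{sec:model} defines the formulations and treats those without auxiliary variables.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the
constructions. Section~\ref{sec:end} states what remains open.

\section{Approximate Power-Indexed formulations}\label{sec:model}

Let $k\ge1$ and $n\ge2$, let $0=P_1<\dots<P_n$ be the power values, and let $L=\{1,\dots,n\}$. It is
convenient to number the levels of the server in reverse, so that a higher level is always worse for
the receiver. We put
\[
w_0(l)=a_0(P_n-P_{n+1-l}),\qquad w_i(l)=a_iP_l\quad(i=1,\dots,k),\qquad c=\delta+a_0P_n .
\]
For a \emph{configuration} $\ell=(\ell_0,\dots,\ell_k)\in L^{k+1}$, inequality \eqref{eq:sir} reads
\begin{equation}\label{eq:knap}
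\sum_{i=0}^k w_i(\ell_i)\le c .
\end{equation}
We call $\ell$ \emph{serving} if \eqref{eq:knap} holds, and a \emph{cover} otherwise. A cover $q$ is
\emph{minimal} if every $\ell\le q$ with $\ell\ne q$ is serving. We assume $c\ge0$, since otherwise
no configuration is serving.

The variable $z_{il}$ indicates that transmitter $i$ is at level $l$, and $x$ indicates that the
receiver is served by transmitter $0$. Let $z^\ell$ be the incidence vector of $\ell$, and let
\begin{align*}
Z&=\Big\{z\ge0:\ \sum_{l\in L}z_{il}=1\ \text{ for } i=0,\dots,k\Big\},\\
S&=\{(0,z^\ell):\ \ell\in L^{k+1}\}\cup\{(1,z^\ell):\ \ell\text{ serving}\}.
\end{align*}
The GCI of a cover $q$ is $x+\sum_i\sum_{l\ge q_i}z_{il}\le k+1$. An interferer that takes no part in
the cover has $q_i=1$. On $Z$, the GCI is equivalent to
\begin{equation}\label{eq:gci}
x\le N_q(z),\qquad\text{where}\quad N_q(z)=\sum_{i=0}^k\ \sum_{l<q_i}z_{il}.
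\end{equation}
The GCIs of the minimal covers imply all the others.

Consider a finite system of linear equations and inequalities, called \emph{rows}, in $x$, $z$ and
continuous auxiliary variables $y$. The conditions $z\in Z$, $0\le x\le1$ and $y\ge0$ are always
imposed and are not counted as rows. Let $Q$ be the projection of the solution set onto $(x,z)$. The
system is a \emph{formulation} if $S\subseteq Q$. A formulation is
\begin{itemize}
\item \emph{$\eps$-strong} if $x\le N_q(z)+\eps$ for every $(x,z)\in Q$ and every cover $q$;
\item \emph{$\eps$-ideal} if $((x-\eps)^+,z)\in\conv S$ for every $(x,z)\in Q$, where
$t^+=\max\{t,0\}$.
\end{itemize}
Every $\eps$-ideal formulation is $\eps$-strong. Our lower bounds concern the weaker property, and
our constructions have the stronger one.

For $\eps<1$, the 0-1 points of $Q$ in an $\eps$-strong formulation are exactly those of $S$, so the
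error affects only the linear relaxation. Suppose that such a formulation is used for every receiver
and server in a network of $k+1$ transmitters. Replacing each $x$ by $(x-\eps)^+$ turns a fractional
solution into one of the Power-Indexed relaxation. The bound therefore exceeds the Power-Indexed
bound by at most $(k+1)\eps$ times the total revenue of the receivers.

We first show that auxiliary variables are indispensable for saving rows. The argument is of the
hiding-set type (see Kaibel and Weltge 2015).

\begin{proposition}\label{pro:original}
Let $0\le\eps<1/2$. For every instance, the least number of rows of an $\eps$-strong formulation
without auxiliary variables equals the number of minimal covers.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pro:original}]
The GCIs of the minimal covers attain this number. Conversely, for every minimal cover $q$, some row
cuts off $(1/2,z^q)$. This row is an inequality, because the affine hull of $S$ contains
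$\R\times Z$. On $Z$ it can be written as $\alpha x\le\sum_{i,l}f_i(l)z_{il}$. Put
$f(\ell)=\sum_if_i(\ell_i)$. Validity gives $f(\ell)\ge0$ for all $\ell$, and $f(\ell)\ge\alpha$ for
serving $\ell$. Moreover $f(q)<\alpha/2$.

Suppose the same row cuts off $(1/2,z^{q'})$ for another minimal cover $q'$. The componentwise
minimum $q\wedge q'$ is serving, so
\[
\alpha\le f(q\wedge q')+f(q\vee q')=f(q)+f(q')<\alpha ,
\]
a contradiction.
\end{proof}

Our remaining lower bounds use a single family of instances. For $n\ge3$, let
$h=\max\{1,\lfloor k/2\rfloor\}$. The \emph{uniform instance} has $P_l=l-1$, $a_0=k$,
$a_1=\dots=a_k=1$ and $c=h(n-1)-1$. Thus $\delta=c-k(n-1)$ is negative, as required.

In this instance every configuration of total weight $c+1$ is a minimal cover. For fixed $k$ there
are $\Theta(n^k)$ of them, since a constant fraction of the choices of $q_0,q_2,\dots,q_k$ can be
completed by a level $q_1$. We also need the following property:
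\begin{equation}\label{eq:free}
\text{every }(q_1,\dots,q_h)\in L^h\text{ extends to a minimal cover.}
\end{equation}
For $k=1$, take $q_0=n+1-q_1$. For $k\ge2$, take $q_{h+i}=n+1-q_i$ for $i=1,\dots,h$, and put the
remaining transmitters at level $1$.

\section{Lower bounds for formulations with auxiliary variables}\label{sec:lower}

Consider an $\eps$-strong formulation with $r$ rows, and let $A_{il}\in\R^r$ be the column of
$z_{il}$. We start by showing that, for each minimal cover, some combination of the rows has nearly
the same coefficients as the GCI \eqref{eq:gci}.

\begin{lemma}\label{lem:dual}
For every minimal cover $q$ there are a vector $u\in\R^r$ and numbers $\eta_i\ge0$ with
$\sum_{i=0}^k\eta_i\le\eps$ such that the functions
$f_i(l)=u^\top A_{il}-\min_{l'}u^\top A_{il'}$ satisfy
\[
1-\eps\le f_i(l)\le1+\eps\quad\text{for } l<q_i,\qquad\qquad
0\le f_i(l)\le\eta_i\quad\text{for } l\ge q_i .
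\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Write the rows as $Az+Bx+Cy\le d$, where some rows may be equations. The maximum of $x-N_q(z)$ over
the formulation is at most $\eps$. By linear programming duality there are multipliers $\pi$,
nonnegative on the inequalities, such that
\[
x-N_q(z)+\pi^\top(d-Az-Bx-Cy)\le\eps\qquad\text{for all } z\in Z,\ x\in[0,1],\ y\ge0 .
\]
Put $u=-\pi$ and $f(\ell)=\sum_if_i(\ell_i)$. Let $(x',z^{\ell'})\in S$, and let $y'$ complete it to
a solution of the system. Then $\pi^\top(d-Az^{\ell'}-Bx'-Cy')\ge0$. Evaluating the displayed
inequality at $(x',z^\ell,y')$ gives
\begin{equation}\label{eq:dual}
x'+f(\ell)-f(\ell')\le N_q(z^\ell)+\eps\qquad\text{for every configuration }\ell .
\end{equation}

First take $x'=0$ and $\ell'$ with $f(\ell')=0$. Let $\eta_i=\max_{l\ge q_i}f_i(l)$. Choosing
$\ell\ge q$ to attain these maxima gives $\sum_i\eta_i\le\eps$. Choosing $\ell$ equal to $q$ except
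for $\ell_i=l$ gives $f_i(l)\le1+\eps$.

Next let $l<q_i$, and let $\ell'$ equal $q$ except for $\ell'_i=l$. This configuration is serving.
With $x'=1$ and $\ell=q$, inequality \eqref{eq:dual} gives $f_i(l)\ge1-\eps+f_i(q_i)\ge1-\eps$.
\end{proof}

\subsection{Dependence on the number of levels}

Applied to a single transmitter, Lemma~\ref{lem:dual} gives a low-rank approximation of a triangular
matrix. The standard trace-norm argument then shows that the number of rows must grow with $n$.

\begin{proposition}\label{pro:log}
For $\eps\le1/8$, every $\eps$-strong formulation of the uniform instance has $\Omega(\log^2n)$ rows.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pro:log}]
For each $t\in L$ choose a minimal cover with $q_1=t$, and let $F_{tl}$ be the corresponding value
$f_1(l)$. The matrix $F$ has rank at most $r+1$ and Frobenius norm at most $9n/8$. For $l<t$ we have
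$F_{tl}-F_{lt}\ge3/4$. Let $W_{tl}=1/(t-l)$ for $t\ne l$, and $W_{tt}=0$. Hilbert's inequality states
that $W$ has operator norm at most $\pi$. Hence
\[
\tfrac34\,n(\ln n-1)\le\tfrac34\sum_{l<t}\frac1{t-l}\le\sum_{t,l}W_{tl}F_{tl}
\le\pi\sqrt{r+1}\cdot\tfrac98\,n .\qedhere
\]
\end{proof}

\subsection{Dependence on the number of interferers}

In Lemma~\ref{lem:dual}, all transmitters share the error $\eps$. A typical transmitter must
therefore be represented with error about $\eps/k$, which should cost $(k/\eps)^2$ rows, and we want
these costs to add up. There are two obstacles. The error is this small only at the levels
$l\ge q_i$. It may also be concentrated on a few transmitters that depend on $q$. We handle the first
obstacle by a determinant potential, and the second by a union bound over all small sets of
transmitters.

\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma>0$ such that, for all $k\ge1$, $n\ge3$ and $0<\eps\le1/8$,
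every $\eps$-strong formulation of the uniform instance has at least
\[
\gamma\,\frac{\min\{kn,\;k^3/\eps^2\}}{\log^2(kn)}
\]
rows.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $J=\lfloor(n-1)/2\rfloor$, and note that $J\ge n/4$ and $h\ge k/3$. Put
$E_i=\{i\}\times\{1,\dots,J\}$ and $E=E_1\cup\dots\cup E_h$. For $e=(i,j)\in E$, define
\[
v_e=A_{i,2j-1}-2A_{i,2j}+A_{i,2j+1}.
\]
For a minimal cover $q$ and the vector $u$ of Lemma~\ref{lem:dual}, we have
$u^\top v_e=f_i(2j-1)-2f_i(2j)+f_i(2j+1)$. Since $\eps\le1/8$,
\begin{equation}\label{eq:second}
\begin{aligned}
u^\top v_e&\ge\tfrac12 &&\text{if } q_i=2j, &\qquad |u^\top v_e|&\le2\eta_i &&\text{if } q_i\le2j-1,\\
u^\top v_e&\le-\tfrac12 &&\text{if } q_i=2j+1, &\qquad |u^\top v_e|&\le3 &&\text{always.}
\end{aligned}
\end{equation}
By \eqref{eq:free}, the vectors $v_e$ are nonzero. Set
\[
\lambda=\frac1{288\,hJ},\qquad \Lambda=\ln(1+1/\lambda)=O(\log(kn)),\qquad
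\theta=\frac{16\,r\Lambda}{h}.
\]
If $2\theta>J$, then $r>hJ/(32\Lambda)$ and the theorem holds. We assume from now on that
$2\theta\le J$.

\medskip\noindent\emph{Step 1: a potential.}
For $T\subseteq E$ consider the operator
\[
M(T)=\sum_{e\in T}v_ev_e^\top+\lambda\sum_{e\in E}v_ev_e^\top
\]
on the span of the vectors $v_e$, where it is positive definite. Put $\Phi(T)=\ln\det M(T)$ and
$\tau(e,T)=v_e^\top M(T)^{-1}v_e$. The matrix determinant lemma and the identity
$M(E)=(1+1/\lambda)M(\emptyset)$ give
\begin{equation}\label{eq:potential}
\Phi(T\cup\{e\})-\Phi(T)=\ln(1+\tau(e,T))\quad(e\notin T),\qquad
\Phi(E)-\Phi(\emptyset)\le r\Lambda .
\end{equation}

A small value of $\tau(e,T)$ means that $v_e$ is nearly a short combination of the vectors indexed by
$T$. Indeed, let $g=M(T)^{-1}v_e$. Put $\alpha_{e'}=v_{e'}^\top g$ for $e'\in T$, and
$\beta_{e'}=\lambda v_{e'}^\top g$ for $e'\in E$. Then
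\begin{equation}\label{eq:repr}
v_e=\sum_{e'\in T}\alpha_{e'}v_{e'}+\sum_{e'\in E}\beta_{e'}v_{e'},\qquad
\|\alpha\|_2^2+\|\beta\|_2^2/\lambda=\tau(e,T).
\end{equation}
If $\tau(e,T)\le2$, it follows that $\|\beta\|_1\le\sqrt{2\lambda hJ}=1/12$.

\medskip\noindent\emph{Step 2: choosing the levels.}
Independently for $i=1,\dots,h$, declare $i$ \emph{idle} or \emph{active} with probability $1/2$
each, and independently draw $j_i$ uniformly from $\{1,\dots,J\}$. Fix a set
$D\subseteq\{1,\dots,h\}$ with $|D|\le h/1000$. Let $T_i$ be the union of the sets $E_{i'}$ over all
idle $i'<i$ with $i'\notin D$, and let
\[
T_{ij}=T_i\cup\{(i,j'):\ j<j'\le J\},\qquad \tau_{ij}=\tau((i,j),T_{ij}).
\]
Call $i$ \emph{good for $D$} if it is active and $\tau_{ij_i}\le4\theta/J$. We claim that, for some
outcome of the random choices, every such set $D$ has at least $h/16$ good indices.

For fixed $D$, reveal the choices in the order $i=1,\dots,h$. By \eqref{eq:potential},
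\[
\Delta_i:=\Phi(T_i\cup E_i)-\Phi(T_i)=\sum_{j=1}^J\ln(1+\tau_{ij}),
\]
and all these quantities are determined before the choices for $i$ are revealed. Call $i$
\emph{heavy} if $\Delta_i>\theta$. If $i$ is not heavy, at least half of the indices $j$ satisfy
$\ln(1+\tau_{ij})\le2\theta/J\le1$, and hence $\tau_{ij}\le4\theta/J$. In that case $i$ is good with
conditional probability at least $1/4$.

Call an index $i\notin D$ a \emph{success} if it is good, or if it is heavy and idle. Whatever the
earlier choices, this has conditional probability at least $1/4$. The number of successes thus
stochastically dominates a binomial variable with $h-|D|\ge0.999h$ trials and success probability
$1/4$. By Hoeffding's inequality, it is at most $h/8$ with probability at most $\exp(-0.03h)$. By the
entropy bound for binomial sums, there are at most $\exp(0.008h)$ sets $D$. So some outcome has more
than $h/8$ successes for every $D$.

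Each heavy and idle $i\notin D$ gives $\Phi(T_{i+1})-\Phi(T_i)>\theta$. By \eqref{eq:potential},
there are at most $r\Lambda/\theta=h/16$ such indices. This proves the claim. We fix such an outcome.

\medskip\noindent\emph{Step 3: a random cover.}
Let $\xi\in\{-1,1\}^h$ be uniform. For idle $i$ put $q_i=1$. For active $i$ put $q_i=2j_i$ if
$\xi_i=1$, and $q_i=2j_i+1$ otherwise. Extend these levels to a minimal cover by \eqref{eq:free}, and
take $u$ and $\eta_i$ from Lemma~\ref{lem:dual}. They are now functions of $\xi$. Since
$\sum_i\E\,\eta_i\le\eps$, the set
\[
D=\{i\in\{1,\dots,h\}:\ \E\,\eta_i>1000\,\eps/h\}
\]
has at most $h/1000$ elements. Let $G$ be the set of indices that are good for $D$, so that
$|G|\ge h/16$.

For $i\in G$, apply \eqref{eq:repr} to $e=(i,j_i)$ and $T=T_{ij_i}$, and call the coefficient vectors
$\alpha^i$ and $\beta^i$. Extend $\alpha^i$ by zero to $E$. These vectors do not depend on $\xi$.
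Because $4\theta/J\le2$, they satisfy
\[
\|\alpha^i\|_2^2\le4\theta/J,\qquad\|\beta^i\|_1\le1/12 .
\]
By \eqref{eq:second}, $\xi_i\,u^\top v_{(i,j_i)}\ge1/2$, and the terms of \eqref{eq:repr} involving
$\beta^i$ contribute at most $1/4$ to this quantity. Summing over $G$, we obtain for every $\xi$
\begin{equation}\label{eq:signal}
\frac h{64}\le\sum_{i\in G}\ \sum_{e\in E}\xi_i\,\alpha^i_e\;u^\top v_e .
\end{equation}

\medskip\noindent\emph{Step 4: estimating the right-hand side.}
The nonzero terms of \eqref{eq:signal} are of two kinds. Terms of the first kind have $e=(i,j)$ with
$j>j_i$. Then $q_i\le2j-1$, so by \eqref{eq:second} their sum is at most
\[
\sum_{i\in G}2\eta_i\sqrt J\,\|\alpha^i\|_2\le4\eps\sqrt\theta .
\]

Terms of the second kind have $e\in E_{i'}$, where $i'$ is idle and $i'\notin D$. For such an $e$,
put
\[
Y_e=\sum_{i\in G}\xi_i\alpha^i_e,\qquad s_e=\Big(\sum_{i\in G}(\alpha^i_e)^2\Big)^{1/2}.
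\]
As $q_{i'}=1$, the terms with this $e$ sum to at most $2\eta_{i'}|Y_e|$. Let
$\kappa=\sqrt{2\ln(2h)}\ge1$. Hoeffding's inequality gives $\Pr(|Y_e|>ts_e)\le2\exp(-t^2/2)$ for
$t>0$, and therefore
\[
\E\,(|Y_e|-\kappa s_e)^+\le2s_e\int_\kappa^\infty\exp(-t^2/2)\,dt\le s_e/h .
\]
Using $\eta_{i'}\le\eps$ and $i'\notin D$, we get
\[
\E\big(\eta_{i'}|Y_e|\big)\le\kappa s_e\,\E\,\eta_{i'}+\eps\,\E\,(|Y_e|-\kappa s_e)^+
\le(1000\kappa+1)\,\eps s_e/h .
\]
Moreover, by the Cauchy--Schwarz inequality,
\[
\sum_es_e\le\Big(hJ\sum_{i\in G}\|\alpha^i\|_2^2\Big)^{1/2}\le2h\sqrt\theta .
\]
Taking expectations in \eqref{eq:signal} now yields
\[
h/64\le(4000\kappa+8)\,\eps\sqrt\theta .
\]
Substituting $\theta=16r\Lambda/h$ gives $r=\Omega\big(h^3/(\eps^2\kappa^2\Lambda)\big)$. Since
$\kappa^2\Lambda=O(\log^2(kn))$, the proof is complete.
\end{proof}

Both proofs use $r$ only as a bound on the rank of $A$. Proposition~\ref{pro:log} and
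Theorem~\ref{th:lower} thus remain true if only the rows containing a variable $z_{il}$ are counted.

\section{Formulations with few rows}\label{sec:upper}

Our two constructions describe a distribution of serving weight vectors by auxiliary variables. They
tie it to $z$ only closely enough to control cumulative sums. The next lemma shows that this
suffices.

\begin{lemma}\label{lem:couple}
Let $z\in Z$ and $\eta\ge0$. Let $\mu$ be a finitely supported nonnegative measure of total mass
$x\le1$ on $\{u\in\R^{k+1}:\sum_iu_i\le c\}$. Suppose that
\begin{equation}\label{eq:cdf}
\mu\{u:\ u_i<t\}\le\sum_{l:\,w_i(l)<t}z_{il}+\eta\qquad\text{for all $i$ and all } t\in\R .
\end{equation}
Then $((x-(k+1)\eta)^+,z)\in\conv S$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
For $i=0,\dots,k$ in turn, remove from $\mu$ a mass $\eta$ with the smallest values of $u_i$, or
everything if less remains. The remaining measure has mass $x'\ge(x-(k+1)\eta)^+$ and satisfies
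\eqref{eq:cdf} with $\eta=0$. Complete it to the distribution of a random vector $U$ by placing mass
$1-x'$ at $(+\infty,\dots,+\infty)$.

If a level $\ell_i$ has distribution $(z_{il})_{l\in L}$, then $U_i$ stochastically dominates
$w_i(\ell_i)$. So the two can be coupled with $w_i(\ell_i)\le U_i$. Given $U$, draw the levels
independently according to these couplings. The configuration $\ell$ is serving whenever $U$ is
finite. Taking expectations gives $(x',z)\in\conv S$. As $(0,z)\in\conv S$, the lemma follows.
\end{proof}

We write $[\,\cdot\,]$ for the indicator of a statement. For integers $0\le u<2^b$ and $0<t<2^b$, let
$I(t)\subseteq\{0,\dots,b-1\}$ be the set of positions of the ones in the binary expansion of $t$.
Looking at the highest position in which $u$ and $t$ differ, we find
\begin{equation}\label{eq:dyadic}
[u<t]=\sum_{s\in I(t)}\big[\lfloor u/2^s\rfloor=\lfloor t/2^s\rfloor-1\big].
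\end{equation}

\subsection{Matching the lower bound}

Take one variable $y_p\ge0$ for each point $p=(x^p,z^p)$ of $S$. The system
\begin{equation}\label{eq:config}
\sum_py_p=1,\qquad x=\sum_py_px^p,\qquad z_i=\sum_py_pz^p_i\quad(i=0,\dots,k),
\end{equation}
where $z_i=(z_{il})_{l\in L}$, describes $\conv S$ with $(k+1)n+2$ rows. We aggregate its last group
of equations.

\begin{theorem}\label{th:rows}
For every instance and every $0<\eps<1$, there is an $\eps$-ideal formulation with coefficients in
$\{0,\pm1\}$, at most $2n^{k+1}$ auxiliary variables, and $O(\min\{kn,\ k^3\eps^{-2}\log^3n\})$ rows.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:rows}]
System \eqref{eq:config} gives the first bound. For the second, let $b=\lceil\log_2n\rceil$,
$\eta=\eps/(k+1)$ and $R=\lceil8b\eta^{-2}\ln(2n^2)\rceil$. For $0\le s<b$ and $1\le j\le R$, let
$\chi_{sj}$ assign independent uniform signs to the integers in $[0,2^b)$. Let $H$ be the matrix with
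entry $\chi_{sj}(\lfloor(l-1)/2^s\rfloor)$ in row $(s,j)$ and column $l$. For $t=1,\dots,n-1$, the
vector
\[
g_t(l)=\frac1R\sum_{s\in I(t)}\ \sum_{j=1}^R
\chi_{sj}(\lfloor t/2^s\rfloor-1)\,\chi_{sj}(\lfloor(l-1)/2^s\rfloor)
\]
lies in the row space of $H$. By \eqref{eq:dyadic}, $g_t(l)-[l\le t]$ is a sum of at most $bR$
independent terms, each uniform on $\{-1/R,1/R\}$. By Hoeffding's inequality, its absolute value
exceeds $\eta/2$ with probability at most $2\exp(-\eta^2R/(8b))\le n^{-2}$. There are fewer than
$n^2$ pairs $(t,l)$, so we can fix $H$ with $|g_t(l)-[l\le t]|\le\eta/2$ for all of them.

In \eqref{eq:config}, replace the equations for $z_i$ by $Hz_i=\sum_py_pHz^p_i$. This gives a
formulation with $(k+1)bR+2$ rows and coefficients in $\{0,\pm1\}$. Given a solution, put
$z'=\sum_py_pz^p$. Then $g_t^\top z_i=g_t^\top z'_i$, and hence
\[
\sum_{l\le t}z'_{il}\le\sum_{l\le t}z_{il}+\eta\qquad\text{for all $i$ and $t$.}
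\]
Let $\mu$ place mass $y_p$ at $(w_0(\ell_0),\dots,w_k(\ell_k))$ for each $p=(1,z^\ell)\in S$. Since
each $w_i$ is increasing, \eqref{eq:cdf} holds, and Lemma~\ref{lem:couple} applies.
\end{proof}

\subsection{Few rows and few auxiliary variables}

Suppose now that the serving configurations are given by \eqref{eq:knap}, where $c$ and all $w_i(l)$
are integers in $[0,2^b)$. No other property of the $w_i$ is needed. We replace the variables of
\eqref{eq:config} by flows in small networks. A path reads $k+1$ numbers from their leading binary
digits downward and stops once it is certain that their sum is at most $c$. It remembers the digits
already read only modulo a prime.

Put $m=k+1$, and let $c_s$ be the binary digit of $c$ in position $s$. For a prime $p$, the network
$\mathcal N_p$ has a node $(s,\rho,\sigma)$ for every \emph{height} $s\in\{0,\dots,b\}$, every
$\rho\in\{0,\dots,2m-1\}$ and every $\sigma\in(\mathbb Z/p\mathbb Z)^m$ such that
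\begin{equation}\label{eq:node}
\rho+\sum_i\sigma_i\equiv\lfloor c/2^s\rfloor\pmod p .
\end{equation}
The source is $(b,0,0)$. A node is \emph{terminal} if $s=0$ or $\rho\ge m$. From every other node,
and for each $d\in\{0,1\}^m$ with $\rho':=2\rho+c_{s-1}-\sum_id_i\ge0$, an arc labelled $d$ leads to
$(s-1,\rho',2\sigma+d)$. This is again a node, since $\rho'\le2m-1$ and \eqref{eq:node} is preserved.

Along a path from the source to $(s,\rho,\sigma)$, the $i$th components of the labels are the binary
digits of an integer $U_i$. By induction,
\begin{equation}\label{eq:path}
\rho=\lfloor c/2^s\rfloor-\sum_iU_i,\qquad\sigma_i\equiv U_i\pmod p .
\end{equation}

Let $K=\lceil mb^2/\eps\rceil$. For each of the first $K$ primes $p$, the formulation has a
nonnegative flow in $\mathcal N_p$ of value $x$ from the source to the terminal nodes. For each
transmitter $i$, height $s<b$ and residue $\nu$ modulo $p$, it also has the row
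\begin{equation}\label{eq:link}
\big(\text{flow entering the nodes of height $s$ with }\sigma_i=\nu\big)\ \le
\sum_{l:\ \lfloor w_i(l)/2^s\rfloor\equiv\nu\ (\mathrm{mod}\ p)}z_{il}.
\end{equation}

\begin{theorem}\label{th:network}
For integer data in $[0,2^b)$ and $0<\eps<1$, this system is an $\eps$-ideal formulation with
coefficients in $\{0,\pm1\}$. For fixed $k$, it has
$O\big(b^{2k+3}\,\eps^{-(k+1)}\log^k(2b/\eps)\big)$ rows and auxiliary variables.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:network}]
By \eqref{eq:node}, $\mathcal N_p$ has $2m(b+1)p^k$ nodes, each with at most $2^m$ outgoing arcs. The
primes used are $O(K\log K)$. This gives the size bound.

Points of $S$ with $x=0$ are completed by zero flows. For a serving configuration $\ell$, send one
unit in each network along the path whose labels are the digits of the numbers $w_i(\ell_i)$, up to
the first terminal node. This path exists because
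$\sum_i\lfloor w_i(\ell_i)/2^s\rfloor\le\lfloor c/2^s\rfloor$ for all $s$. It satisfies
\eqref{eq:link} by \eqref{eq:path}. So the system is a formulation.

Now take any solution, and decompose the flow in $\mathcal N_p$ into paths from the source to
terminal nodes. To a path ending at height $s^*$, assign the vector $u$ with
$u_i=(U_i+1)2^{s^*}-1$. In other words, set all unread digits to one. Then $\sum_iu_i\le c$ by
\eqref{eq:path}, since either $s^*=0$ or $\rho\ge m$. We obtain a measure $\mu_p$ of mass $x$ on such
vectors.

Let $0<t<2^b$ be an integer, and suppose $u_i<t$. At the highest position $s$ where the two numbers
differ, $u_i$ has the digit zero. Hence $s\in I(t)$ and $s\ge s^*$. The path therefore visits a node
of height $s$ with $\sigma_i\equiv\lfloor t/2^s\rfloor-1$. By \eqref{eq:link},
\[
\mu_p\{u:\ u_i<t\}\le\sum_{l\in L}z_{il}\sum_{s\in I(t)}
\big[\lfloor w_i(l)/2^s\rfloor\equiv\lfloor t/2^s\rfloor-1\ (\mathrm{mod}\ p)\big].
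\]
Two distinct integers in $[0,2^b)$ are congruent modulo fewer than $b$ primes. Let $\mu$ be the
average of the $K$ measures $\mu_p$. Averaging the last inequality and using \eqref{eq:dyadic}, we
obtain \eqref{eq:cdf} with $\eta=b^2/K\le\eps/m$. For $t\le0$ and $t\ge2^b$, \eqref{eq:cdf} is
trivial, and a non-integer $t$ can be rounded up. Lemma~\ref{lem:couple} completes the proof.
\end{proof}

In two cases the precision of the data plays no role. The first is the single-interferer condition,
on which the initial relaxation of D'Andreagiovanni et al.\ (2013) is built.

\begin{corollary}\label{cor:polylog}
Suppose that $k=1$, or that $k$ is fixed and the power values are equally spaced. For arbitrary real
fading coefficients and $0<\eps<1$, there is an $\eps$-ideal formulation with coefficients in
$\{0,\pm1\}$ whose number of rows and auxiliary variables is polynomial in $\log n$ and $1/\eps$.
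\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:polylog}]
By Theorem~\ref{th:network}, it suffices to describe the serving configurations by nonnegative
integers with $O(\log n)$ bits. For $k=1$, take
\[
w_1'(l)=l,\qquad w_0'(l)=n-\big|\{l':\ w_0(l)+w_1(l')\le c\}\big|,\qquad c'=n .
\]

For equally spaced powers, each $w_i(l)$ is proportional to $l-1$. Consider the polyhedron of all
nonnegative $(a'_0,\dots,a'_k,c')$ such that $\sum_ia'_i(\ell_i-1)$ is at most $c'$ for serving
$\ell$ and at least $c'+1$ for covers. It contains a multiple of the given data, so it has a vertex.
By Cramer's rule, a positive integer multiple of this vertex is integral with entries at most
$(k+2)!\,n^{k+2}$. This multiple also lies in the polyhedron.
\end{proof}

\section{Conclusions}\label{sec:end}

In its own variables, the Power-Indexed description of a coverage condition by minimal covers cannot
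be shortened, even if any error below $1/2$ is accepted. With auxiliary variables and error
$\eps\le1/8$, the worst-case number of rows is $\min\{kn,k^3/\eps^2\}$ up to polylogarithmic factors.
Thus about one row per transmitter and level is needed until $n$ reaches roughly $(k/\eps)^2$. Beyond
that point, further levels cost only a polylogarithmic factor in rows.

The bounds concern one SIR inequality, and they count rows and auxiliary variables rather than
nonzero entries. The constructions are asymptotic, and we claim no computational gain for the few
dozen levels used in practice. Two questions remain open. For fixed $k$ and $\eps\le1/8$, the
worst-case number of rows lies between $\Omega(\log^2n)$ and $O(\log^3n)$, and we have not determined
its order. We also do not know whether the row bound of Theorem~\ref{th:rows} can be attained with a
number of auxiliary variables polynomial in $k$, $n$ and $1/\eps$.

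\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbasi-Yadkori, Y., D. P\'al, C. Szepesv\'ari. 2011. Improved algorithms for linear stochastic
bandits. \emph{Advances in Neural Information Processing Systems} 24.

Alon, N., T. Lee, A. Shraibman, S. Vempala. 2013. The approximate rank of a matrix and its
algorithmic applications. \emph{Proc.\ 45th ACM Symposium on Theory of Computing}.

Avella, P., A. Calamita, L. Palagi. 2022. Speeding up the solution of the site and power assignment
problem in wireless networks. arXiv:2210.04022.

Bazzi, A., S. Fiorini, S. Huang, O. Svensson. 2017. Small extended formulation for knapsack cover
inequalities from monotone circuits. \emph{Proc.\ 28th ACM-SIAM Symposium on Discrete Algorithms}.
arXiv:1609.03737.

Beimel, A., E. Weinreb. 2006. Monotone circuits for monotone weighted threshold functions.
\emph{Information Processing Letters} 97.

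Cormode, G., S. Muthukrishnan. 2005. An improved data stream summary: The count-min sketch and its
applications. \emph{Journal of Algorithms} 55.

D'Andreagiovanni, F., A. Gleixner. 2016. Towards an accurate solution of wireless network design
problems. arXiv:1604.00513.

D'Andreagiovanni, F., C. Mannino, A. Sassano. 2013. GUB covers and Power-Indexed formulations for
wireless network design. \emph{Management Science} 59(1) 142--156. arXiv:1704.06674.

Fiorini, S., T. Huynh, S. Weltge. 2021. Strengthening convex relaxations of 0/1-sets using Boolean
formulas. \emph{Mathematical Programming} 190. arXiv:1711.01358.

Ganguly, S., A. Majumder. 2007. CR-precis: A deterministic summary structure for update data streams.
\emph{Proc.\ ESCAPE 2007}, Lecture Notes in Computer Science 4614.

Kaibel, V., S. Weltge. 2015. Lower bounds on the sizes of integer programs without additional
variables. \emph{Mathematical Programming} 154.

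Kashin, B. S., Yu. V. Malykhin, K. S. Ryutin. 2018. Kolmogorov width and approximate rank.
\emph{Proceedings of the Steklov Institute of Mathematics} 303.

Nelson, J., H. L. Nguyen, D. P. Woodruff. 2014. On deterministic sketching and streaming for sparse
recovery and norm estimation. \emph{Linear Algebra and its Applications} 441.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations
and their approximations via bounded independence. arXiv:2612.35578.

Pokutta, S., M. Van Vyve. 2013. A note on the extension complexity of the knapsack polytope.
\emph{Operations Research Letters} 41.

Van Vyve, M., L. A. Wolsey. 2006. Approximate extended formulations. \emph{Mathematical Programming}
105.

Vu, K., P.-L. Poirion, L. Liberti. 2018. Random projections for linear programming.
\emph{Mathematics of Operations Research} 43.

Wolsey, L. A. 1990. Valid inequalities for 0-1 knapsacks and MIPs with generalised upper bound
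constraints. \emph{Discrete Applied Mathematics} 29.

\endgroup
\end{document}
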